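# THE COST OF PIECEWISE CONSTANT $\mathcal L^\infty$ MULTIPLIERS IN STOCHASTIC PROGRAMMING AND ASSET PRICING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Korf's duality theory prices almost sure constraints by essentially bounded multipliers. We determine what it costs to make these multipliers constant on the cells of a finite partition chosen before the objective is known. Suppose the random constraint functions span a space of dimension $N$, and that every multiplier with values in $[1,R]$, $R\ge2$, is to be replaced by a nonnegative step function with the same Lagrangian. For every distribution, $R^{O(\sqrt N)}$ cells and a supremum norm of $R^{O(\sqrt N)}$ suffice. An example shows that one of the two must be $R^{\Omega(\sqrt N)}$. A lower bound of this order holds in $\mathcal L^p$ for each fixed $p>1$, whereas polynomially many cells suffice in $\mathcal L^1$. For fixed $R$, and above polynomial thresholds, the worst-case trade-off between the number of cells $k$ and the norm $M$ is $\log k\cdot\log M\asymp N$. The results are applied to martingale densities in one-period markets.

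**Keywords:** stochastic programming, duality, Lagrange multipliers, scenario aggregation, lower bounds, fundamental theorem of asset pricing

**AMS Classification:** 46B07, 49N15, 90C15, 90C46

## 1. Introduction

An almost sure constraint is an infinite family of inequalities, and its multiplier is a function on the sample space. A standard route to a finite problem is to group the outcomes into cells and average the constraint over each cell. In the dual, this restricts the multiplier to be constant on cells, cf. Birge [2] and Wright [17]. When one model of the uncertainty is to serve many objectives, or many price vectors, the cells must be chosen in advance.

The problems considered are those of Korf [6]:

$$
\begin{array}{ll}
\text{minimize} & f_{10}(x)+E\{f_{20}(\xi,x)\}\\
\text{so that} & f_{1i}(x)\le0,\quad i=1,\dots,m_1,\quad x\in C,\\
& f_{2i}(\xi,x)\le0\quad P\text{-a.s.},\quad i=1,\dots,m_2.
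\end{array}\tag{$\mathcal P$}
$$

Here $(\Xi,\mathcal F,P)$ is a complete probability space, $C\subset\mathbb R^n$ is closed and convex, all the functions are finite and convex in $x$, and each $f_{2i}(\cdot,x)$ is integrable. For $x\in C$, $y\ge0$ and $z\in\mathcal L^\infty_+$, the Lagrangian is

$$
L(x,y,z)=f_{10}(x)+E\{f_{20}(\xi,x)\}+\sum_{i=1}^{m_1}y_if_{1i}(x)+\sum_{i=1}^{m_2}E\{z_i(\xi)f_{2i}(\xi,x)\},
$$

and the dual problem is

$$
\text{maximize } g(y,z):=\inf_{x\in C}L(x,y,z)\ \text{ so that } y\ge0,\ z\in\mathcal L_+^\infty.\tag{$\mathcal D$}
$$

Finite partitions are an intermediate step in [6]. There, however, it is the positive part of a constraint that is averaged over a cell. The resulting multiplier contains a $[0,1]$-valued factor which depends on the objective and need not be constant on cells. We ask how far the theory can be improved by removing this factor while keeping control of the $\mathcal L^\infty$ norm. That norm matters because it is the penalty rate on expected constraint violation that the multiplier certifies.

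The Lagrangian depends on $z_i$ only through its action on

$$
V:=\operatorname{span}\{f_{2i}(\cdot,x)\mid x\in C,\ i=1,\dots,m_2\}\subset\mathcal L^1 .
$$

We assume throughout that $\dim V\le N<\infty$. For constraints affine in $x$ one can take $N=m_2(n+1)$, whatever the distribution.

Call a finite partition $\mathcal S$ **$(R,M)$-universal** for $V$ if, for every measurable $z$ with $1\le z\le R$, there is an $\mathcal S$-measurable $\hat z$ such that

$$
0\le\hat z\le M,\qquad E\{\hat zf\}=E\{zf\}\quad\text{for all }f\in V.\tag{1}
$$

The lower bound on $z$ is natural in this setting. The martingale densities obtained in [6] are bounded away from zero, and general multipliers are reduced to this case in §7.

In the main results, $c_1$ and $c_2$ denote positive absolute constants.

**Theorem 1.1.** *Let $N\ge1$ and $R\ge2$.*

(a) *On any probability space, every $V\subset\mathcal L^1$ of dimension at most $N$ has an $(R,M)$-universal partition with $k$ cells, where $\max(k,M)\le R^{c_2\sqrt N}$.*

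(b) *There is a space of bounded random variables, of dimension at most $N$, for which every $(R,M)$-universal partition with $k$ cells satisfies $\max(k,M)\ge R^{c_1\sqrt N}$.*

Either quantity can be made smaller at the expense of the other.

**Theorem 1.2.** *Let $N\ge2$ and $R\ge2$.*

(a) *If $k\ge(NR)^{c_2}$, $M\ge R^{c_2}$ and $\log k\cdot\log M\ge c_2N(\log R)^2$, then every $V\subset\mathcal L^1$ of dimension at most $N$ has an $(R,M)$-universal partition with at most $k$ cells.*

(b) *For the affine functions of a standard Gaussian vector in $\mathbb R^{N-1}$, every $(R,M)$-universal partition with $k$ cells satisfies $\log k\cdot\log M\ge c_1N\log R$.*

For fixed $R$ the two parts match up to a constant factor. As $R$ grows they differ by a factor $\log R$. Theorem 1.1 shows that $(\log R)^2$ is correct when $k=M$; we do not determine the dependence on $R$ elsewhere.

The obstruction comes from asking for a fixed partition and a norm bound together. A single multiplier can be replaced by a step function on $N+2$ cells with no increase in norm (Lemma 2.2). A fixed partition with polynomially many cells suffices if only the $\mathcal L^1$ norm is to be preserved (Corollary 5.2). For each fixed $p>1$, a lower bound of order $R^{\Omega(\sqrt N)}$ holds in $\mathcal L^p$ (Theorem 6.3). Thus the $\mathcal L^1$ norm, used for multipliers by Rockafellar and Wets [12], and the $\mathcal L^\infty$ norm behave very differently under aggregation.

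Two earlier theorems serve for comparison. Recall from [6] that $\mathcal P$ has *direction-free feasibility* if its feasible set is nonempty and has a linear subspace as its recession cone.

**Theorem 1.3** (Korf [6, Theorem 1.1]). *Under direction-free feasibility there is no gap between $\mathcal P$ and $\mathcal D$. The dual value is attained if, in addition, the optimal value is calm from below at $0$ as a function of the right-hand sides of the constraints $f_{1i}(x)\le u_{1i}$ and $E\{f_{2i}(\xi,x)^+\}\le u_{2i}$.*

**Theorem 1.4** (Reis and Rothvoss [11]). *For every real matrix $B$ with $N$ columns and every $0<\varepsilon\le1$, some nonnegative diagonal matrix $D$ with $O(N/\varepsilon^2)$ nonzero entries satisfies $(1-\varepsilon)\|Bv\|_1\le\|DBv\|_1\le(1+\varepsilon)\|Bv\|_1$ for all $v$.*

Theorem 1.4 sharpens work of Bourgain, Lindenstrauss and Milman [3] and of Talagrand [16]. It selects and reweights scenarios, and gives no distribution-free bound on the densities of the resulting multipliers. The adaptive partitions of Song and Luedtke [14] and of Ramirez-Pico and Moreno [10] depend on the problem being solved. The closest lower bound we know is due to Figiel, Johnson and Schechtman [4]: an operator of bounded norm on $\mathcal L^1$ that fixes an $N$-dimensional subspace may need rank exponential in $N$. The case of bounded $M$ in Theorem 1.2(b) is of that kind.

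Our upper bound borrows two ideas from work on the log-rank conjecture. One is rounding by random hyperplanes after a normalization, as in Rothvoss's proof [13] of Lovett's theorem [9]. The other is the iteration of small discrepancy gains, as in Sudakov and Tomon [15]; see also [5]. Those results concern matrices whose entries are discrete or separated from zero. Here the functions are arbitrary and possibly unbounded, and one partition must serve a whole subspace. To handle this, we apply Lewis's change of density [7] afresh in every cell and follow a suitable potential.

Section 2 expresses universality as an inequality for the aggregated constraints, and §3 collects standard tools. The splitting procedure is developed in §4 and yields the upper bounds in §5. The lower bounds are proved in §6, which is independent of §§3–5. Section 7 returns to $\mathcal P$ and $\mathcal D$, and §8 treats asset pricing.

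## 2. The aggregated constraints

Partitions are finite and measurable, and null cells are ignored. Logarithms are natural, $R\ge2$, and we may assume $V\ne\{0\}$. For $f\in\mathcal L^1$, the expected violation of the aggregated constraint $E\{f\mid\mathcal S\}\le0$ is

$$
H_{\mathcal S}(f):=\sum_{A\in\mathcal S}\Big(\int_Af\,dP\Big)^+ .
$$

This function is $1$-Lipschitz on $\mathcal L^1$, and it does not decrease when $\mathcal S$ is refined. Define

$$
V_R:=\{f\in V\mid\|f\|_1=1,\ E\{f^+\}\ge1/(R+1)\}.
$$

**Theorem 2.1.** *A partition $\mathcal S$ is $(R,M)$-universal if and only if*

$$
R\,E\{f^+\}-E\{f^-\}\le M\,H_{\mathcal S}(f)\quad\text{for all }f\in V.\tag{2}
$$

*In particular, if $H_{\mathcal S}\ge h>0$ on $V_R$, then $\mathcal S$ is $(R,R/h)$-universal.*

**Proof.** The functionals $f\mapsto E\{zf\}$ with $1\le z\le R$ form a convex subset of $V^*$, whose support function is the left side of (2). Those given by $\mathcal S$-measurable $\hat z$ with $0\le\hat z\le M$ form a compact convex set, whose support function is the right side. Inclusion of the first set in the second is therefore equivalent to (2).

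For $\|f\|_1=1$, the left side of (2) equals $(R+1)E\{f^+\}-1$. This is at most $R$, and it is negative unless $f\in V_R$. □

The next lemma converts overlapping cells into a partition. It uses the extreme point argument from Lindenstrauss's proof [8] of Lyapunov's theorem.

**Lemma 2.2.** *Let $u_1,\dots,u_k\ge0$ be measurable, with $\sum_ju_j\le1$. There are a partition $\mathcal S$ with at most $(N+1)k+1\le3Nk$ cells and $\mathcal S$-measurable functions $\hat u_j\ge0$, with $\sum_j\hat u_j\le1$, such that $E\{\hat u_jf\}=E\{u_jf\}$ for all $j$ and all $f\in V$. Consequently,*

$$
H_{\mathcal S}(f)\ge\sum_{j=1}^k\big(E\{u_jf\}\big)^+\quad\text{for all }f\in V.
$$

**Proof.** Let $\Sigma=\{u\in\mathbb R^k_+\mid\sum_ju_j\le1\}$. The $\Sigma$-valued functions satisfying the required moment equations, of which there are at most $Nk$, form a nonempty, convex, weak\* compact set. Let $\hat u$ be an extreme point, and let $B$ be the event that $\hat u$ is not a vertex of $\Sigma$.

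Suppose $B$ contains $Nk+1$ disjoint sets $B_l$ of positive probability. After shrinking $B_l$, there is a vector $w_l\ne0$ with $\hat u\pm w_l\in\Sigma$ on $B_l$. Indeed, at each point of $B$ some rational multiple of a difference of two vertices will do, and there are countably many of these. Some nonzero combination $w=\sum_la_lw_l1_{B_l}$ with $|a_l|\le1$ satisfies the homogeneous moment equations. The functions $\hat u\pm w$ then contradict extremality.

Hence $B$ is a union of at most $Nk$ atoms. These atoms and the $k+1$ events on which $\hat u$ equals a given vertex form $\mathcal S$. Finally,

$$
\sum_j(E\{\hat u_jf\})^+\le\sum_{A\in\mathcal S}\sum_j\hat u_j|_A\Big(\int_Af\,dP\Big)^+\le H_{\mathcal S}(f).\qquad\square
$$

**Remark.** A universal partition has at least $\dim V$ cells. Otherwise some nonzero $f\in V$ has integral zero on every cell, and (1) fails for $z=1+1_{\{f>0\}}$. The assumption that $V$ has finite dimension is therefore necessary for universality.

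## 3. Finite-dimensional subspaces of $\mathcal L^1$

This section records the known facts used in the upper bounds. The Euclidean norm is written $|\cdot|$.

**Theorem 3.1** (Lewis [7]). *Let $\mu$ be a finite measure and let $W\subset\mathcal L^1(\mu)$ have dimension $d\ge1$. Then $W$ has a basis $\phi=(\phi_1,\dots,\phi_d)$ such that*

$$
\int\frac{\phi\phi^{\mathsf T}}{|\phi|}\,d\mu=\frac1dI,
$$

*the integrand being zero where $\phi=0$.*

Taking traces shows that $d\nu=|\phi|\,d\mu$ is a probability measure. For $f=v\cdot\phi$ we have

$$
\int\frac{f^2}{|\phi|}\,d\mu=\frac{|v|^2}{d},\qquad\frac{|v|}{d}\le\int|f|\,d\mu\le\frac{|v|}{\sqrt d}.\tag{3}
$$

The lower estimate follows from $|f|\le|v||\phi|$, and the upper one from the Cauchy–Schwarz inequality.

We also use three elementary facts.

* For $0<\delta\le1$, a subset of the unit sphere of a normed space of dimension at most $N$ contains a $\delta$-net of itself with at most $(3/\delta)^N$ points.
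* If $m$ independent copies of a $[0,1]$-valued variable have mean at least $\eta$, their average is below $\eta/2$ with probability at most $e^{-m\eta/8}$ (Chernoff's bound).
* The mean of a bounded random vector in a finite-dimensional space is a finite convex combination of its values.

Expectation over auxiliary random choices is written $\mathbf E$, to distinguish it from $E$.

## 4. Random splitting

The first step is to cut any event in a way that distinguishes slightly between the positive and negative parts of each function.

**Lemma 4.1.** *Let $\mathcal N\subset V$ be finite and let $A\in\mathcal F$. There is a random measurable set $A'\subset A$, taking finitely many values, with the following property. If $f\in\mathcal N$ has $a:=\int_Af^+dP>0$ and $b:=\int_Af^-dP>0$, then*

$$
\Delta_f(A'):=\frac1a\int_{A'}f^+dP-\frac1b\int_{A'}f^-dP
\quad\text{satisfies}\quad
\mathbf E\,\Delta_f(A')^2\ge\frac1{2\pi N}.
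$$

**Proof.** We may assume that the restrictions of the elements of $V$ to $A$ form a space of dimension $d$, with $1\le d\le N$. Take a basis $\phi$ of this space as in Theorem 3.1. For a standard Gaussian vector $G$ in $\mathbb R^d$, put

$$
A_G=\{\xi\in A\mid G\cdot\phi(\xi)>0\}.
$$

Since $\Delta_f$ is unchanged by positive scaling of $f$, we may write $f=v\cdot\phi$ on $A$ with $|v|=1$. Wherever $\phi\ne0$,

$$
\mathbf E\big[(G\cdot v)1_{\{G\cdot\phi>0\}}\big]=\frac{f}{\sqrt{2\pi}\,|\phi|}.
$$

Fubini's theorem and (3) give

$$
\sqrt{2\pi}\;\mathbf E\big[(G\cdot v)\Delta_f(A_G)\big]
=\frac1a\int_A\frac{(f^+)^2}{|\phi|}dP+\frac1b\int_A\frac{(f^-)^2}{|\phi|}dP
\ge\frac{1}{d(a+b)}\ge\frac1{\sqrt d}.
$$

By Cauchy–Schwarz, $\mathbf E\,\Delta_f(A_G)^2\ge1/(2\pi d)$. Only finitely many such expectations are involved. By the last fact in §3, the law of $G$ can be replaced by a finitely supported law without changing them. □

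To accumulate these gains we use a potential. Fix $f\in V$ and $\lambda\ge2$, and put

$$
w(A)=\int_A|f|\,dP,\qquad t(A)=\frac{1}{w(A)}\int_Af^+dP,\qquad\Phi(A)=w(A)\,t(A)^\lambda,
$$

with $t(A)=0$ if $w(A)=0$. Note that $(\int_Af\,dP)^+=w(A)(2t(A)-1)^+$.

**Lemma 4.2.** *Let $\gamma=\lambda^2/(32\pi N)$. For every $f\in\mathcal N$, the random set of Lemma 4.1 satisfies*

$$
\mathbf E\big[\Phi(A')+\Phi(A\setminus A')\big]\ge(1+\gamma)\Phi(A)-2\gamma\Big(\int_Af\,dP\Big)^+.
$$

**Proof.** Write $t=t(A)$. The claim is immediate if $t$ is $0$ or $1$, so let $0<t<1$.

Let the two pieces $A_1,A_2$ carry fractions $\alpha_i$ of $\int_Af^+dP$ and $\beta_i$ of $\int_Af^-dP$. Put $\omega_i=w(A_i)/w(A)=t\alpha_i+(1-t)\beta_i$, and omit any piece with $\omega_i=0$. Then

$$
t(A_i)=t(1+s_i),\qquad s_i=\frac{(1-t)(\alpha_i-\beta_i)}{\omega_i}\ge-1,\qquad\sum_i\omega_is_i=0.
$$

For $s\ge-1$ and $\lambda\ge2$, Taylor's formula gives

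$$
(1+s)^\lambda\ge1+\lambda s+\tfrac14\lambda^2(s^+)^2 .
$$

One of the pieces has $\alpha_i-\beta_i=|\Delta_f(A')|$, and $\omega_i\le1$. Therefore

$$
\Phi(A_1)+\Phi(A_2)=\Phi(A)\sum_i\omega_i(1+s_i)^\lambda\ge\Phi(A)\Big(1+\tfrac14\lambda^2(1-t)^2\Delta_f(A')^2\Big).
$$

By Lemma 4.1, the expectation is at least $\Phi(A)(1+4\gamma(1-t)^2)$. The claim now follows from $4(1-t)^2\ge1-2(2t-1)^+$ and $\Phi(A)\le w(A)$. □

The potential thus grows geometrically unless cells of positive mean appear. Since it is bounded, they must appear.

**Theorem 4.3.** *Let $2\le\lambda\le2\sqrt N$, and put*

$$
\eta=R^{-3\lambda},\qquad\Lambda=R^{421N/\lambda}.
$$

*For every finite $\mathcal N\subset V_R$ there is a random partition $\mathcal T$, taking finitely many values and having at most $\Lambda$ cells, such that $\mathbf E\,H_{\mathcal T}(f)\ge\eta$ for all $f\in\mathcal N$.*

**Proof.** Start from $\mathcal T_0=\{\Xi\}$. Obtain $\mathcal T_{j+1}$ by splitting every cell of $\mathcal T_j$ as in Lemma 4.1. Let $\mathcal T=\mathcal T_T$, where

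$$
T=\lceil6\lambda\gamma^{-1}\log R\rceil=\lceil192\pi(N/\lambda)\log R\rceil .
$$

Since $192\pi\log2<419$ and $N/\lambda\ge1/2$, the number of cells is at most $2^T\le\Lambda$. Since $\gamma<1$, we have $(1+\gamma)^T\ge e^{\gamma T/2}\ge R^{3\lambda}$.

Fix $f\in\mathcal N$, and put $W_j=\mathbf E\sum_{A\in\mathcal T_j}\Phi(A)$ and $h=\mathbf E\,H_{\mathcal T}(f)$. Then

$$
W_0\ge(R+1)^{-\lambda}\ge R^{-2\lambda}\ge4\eta,\qquad W_T\le\|f\|_1=1.
$$

As $H_{\mathcal T_j}\le H_{\mathcal T}$, Lemma 4.2 yields $W_{j+1}\ge(1+\gamma)W_j-2\gamma h$. Equivalently,

$$
W_{j+1}-2h\ge(1+\gamma)(W_j-2h).
$$

Iterating gives $W_0-2h\le(1+\gamma)^{-T}\le\eta$. Hence $2h\ge3\eta$. □

## 5. Existence of universal partitions

The random partition can be sampled in two ways. Keeping whole partitions gives a small norm, and keeping one cell from each gives few cells.

**Theorem 5.1.** *There is an absolute constant $c_0$ such that, for $2\le\lambda\le2\sqrt N$, every $V$ of dimension at most $N$ has*

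(a) *an $(R,R^{c_0\lambda})$-universal partition with at most $R^{c_0N/\lambda}$ cells, and*

(b) *an $(R,R^{c_0N/\lambda})$-universal partition with at most $N^4R^{c_0\lambda}$ cells.*

**Proof.** Let $\eta$ and $\Lambda$ be as in Theorem 4.3. We will absorb factors by means of

$$
\lambda\le4N/\lambda,\qquad N\le4^{\sqrt N}\le R^{4N/\lambda}.\tag{4}
$$

(a) Apply Theorem 4.3 to an $\eta/4$-net $\mathcal N$ of $V_R$ with at most $(12/\eta)^N$ points. Take

$$
m=\lfloor8N\eta^{-1}\log(12/\eta)\rfloor+1
$$

independent copies $\mathcal T^1,\dots,\mathcal T^m$ of $\mathcal T$. By Chernoff's bound and a union bound, some realization has $m^{-1}\sum_iH_{\mathcal T^i}\ge\eta/2$ on $\mathcal N$. This average is $1$-Lipschitz, so it is at least $\eta/4$ on $V_R$.

The functions $1_A/m$, for $A\in\mathcal T^i$ and $i\le m$, sum to one. Lemma 2.2 gives a partition $\mathcal S$ with at most $3Nm\Lambda$ cells and $H_{\mathcal S}\ge\eta/4$ on $V_R$. By Theorem 2.1 it is $(R,4R/\eta)$-universal. Now use (4).

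(b) Let $\nu$ be the probability measure associated in §3 with $V\subset\mathcal L^1(P)$. For $\nu(A)>0$, define

$$
\ell_A(f)=\frac1{\nu(A)}\int_Af\,dP.
$$

By (3), $|\ell_A(f)|\le N\|f\|_1$ on $V$. If $\nu(A)=0$, every $f\in V$ vanishes almost surely on $A$.

Put $\delta=\eta/(4N)$, and apply Theorem 4.3 to a $\delta$-net $\mathcal N$ of $V_R$ with at most $(3/\delta)^N$ points. Draw $\mathcal T$, and then draw a cell $A\in\mathcal T$ with probability $\nu(A)$. For $f\in\mathcal N$,

$$
\mathbf E\,\ell_A(f)^+=\mathbf E\,H_{\mathcal T}(f)\ge\eta .
$$

Hence $\ell_A(f)\ge\eta/2$ with probability at least $\eta/(2N)=2\delta$. The event $\nu(A)<\delta/\Lambda$ has probability at most $\delta$. So, with probability at least $\delta$,

$$
\ell_A(f)\ge\eta/2\quad\text{and}\quad\nu(A)\ge\delta/\Lambda.\tag{5}
$$

Make $m=\lfloor N\delta^{-1}\log(3/\delta)\rfloor+1$ independent draws. Since $(3/\delta)^Ne^{-m\delta}<1$, there are sets $A_1,\dots,A_m$ such that each $f\in\mathcal N$ satisfies (5) for one of them. For each $f\in V_R$, approximation from the net then gives an index $j$ with

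$$
\int_{A_j}f\,dP\ge\Big(\frac\eta2-N\delta\Big)\frac\delta\Lambda=\frac{\eta\delta}{4\Lambda}.
$$

Apply Lemma 2.2 to $u_j=1_{A_j}/m$. The resulting partition has at most $3Nm\le288N^4\eta^{-2}$ cells. By Theorem 2.1 it is $(R,M)$-universal with $M=4Rm\Lambda/(\eta\delta)$. Again use (4). □

**Proof of Theorems 1.1(a) and 1.2(a).** For the first, take $\lambda=2\sqrt N$ in Theorem 5.1(a).

For the second, put

$$
a=\frac{\log k}{2c_0\log R},\qquad b=\frac{\log M}{2c_0\log R}.
$$

If $c_2$ is large enough, the hypotheses imply $a,b\ge2$, $ab\ge N$ and $N^4\le\sqrt k$. Let $\lambda=\min(a,b,2\sqrt N)$, so that $N/\lambda\le\max(a,b)$. Use Theorem 5.1(a) if $b\le a$, and Theorem 5.1(b) otherwise. □

**Corollary 5.2.** *Every $V$ of dimension at most $N$ has a partition $\mathcal S$ with at most $(N+1)^4R^{2c_0}$ cells such that, for each $z$ with $1\le z\le R$, some $\mathcal S$-measurable $\hat z\ge0$ has the same action on $V$ and satisfies $\|\hat z\|_1=\|z\|_1$.*

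**Proof.** Add the constants to $V$ and take $\lambda=2$ in Theorem 5.1(b). □

## 6. Lower bounds

Let $d\ge3$, and let $P=\sigma$ be the uniform probability on the unit sphere $\Xi$ of $\mathbb R^d$. Let $Q_d$ be the space of quadratic forms on $\Xi$. It has dimension $d(d+1)/2$ and contains the constants. For a unit vector $e$ and $0<\tau\le1$, consider

$$
f_e(\xi)=\tau-d\,(e\cdot\xi)^2\in Q_d .
$$

The constraint $f_e\le0$ is violated on a band around an equator. We show that the expected violation is substantial, but that a cell of appreciable probability detects it for very few $e$.

**Lemma 6.1.** *$E\{f_e\}=\tau-1$ and $E\{f_e^+\}\ge\kappa\tau^{3/2}$, where $\kappa=2/(3\sqrt3)$.*

**Proof.** The variable $s=\sqrt d\,e\cdot\xi$ has $E\{s^2\}=1$. Since $d\ge3$, its density is even and nonincreasing in $|s|$, and so is a mixture of centered uniform densities. Thus $s$ has the law of $UY$, where $U$ is uniform on $[-1,1]$, $Y$ is independent of $U$, and $E\{Y^2\}=3$. The function $r\mapsto(\tau-rU^2)^+$ is convex, so Jensen's inequality gives

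$$
E\{f_e^+\}\ge\int_0^1(\tau-3u^2)^+du=\kappa\tau^{3/2}.\qquad\square
$$

The next estimate rests on a spherical form of the classical comparison between volume and moments of inertia.

**Lemma 6.2.** *For every measurable $u:\Xi\to[0,1]$,*

$$
E\{u\}\cdot\sigma\{e\mid E\{uf_e\}>0\}\le\tau^{d/2}.\tag{6}
$$

*Consequently, for every partition $\mathcal S$ with $k$ cells there is a unit vector $e$ such that*

$$
E\{\hat zf_e\}\le\tau\,\|\hat z\|_p\,(k\tau^{d/2})^{1/q}\tag{7}
$$

*for all $\mathcal S$-measurable $\hat z\ge0$ and all $1<p\le\infty$, where $1/p+1/q=1$.*

**Proof.** Computing the volume of an ellipsoid in polar coordinates gives, for positive definite $B$,

$$
\int(e\cdot Be)^{-d/2}\,\sigma(de)=(\det B)^{-1/2}.\tag{8}
$$

Assume $a=E\{u\}>0$, and let $B=(d/a)E\{u\,\xi\xi^{\mathsf T}\}$. This matrix is positive definite because equators are null sets. We have $E\{uf_e\}=a(\tau-e\cdot Be)$. Markov's inequality and (8) give

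$$
\sigma\{e\mid e\cdot Be<\tau\}\le\tau^{d/2}(\det B)^{-1/2}.
$$

Under the probability $u\,dP/a$, the mean of $\xi\cdot B^{-1}\xi$ is $\operatorname{tr}(B^{-1}B)/d=1$. Applying (8) to $B^{-1}$, and then Jensen's inequality, we obtain

$$
(\det B)^{1/2}\ge E\{u\,(\xi\cdot B^{-1}\xi)^{-d/2}\}\ge a.
$$

These two estimates prove (6).

Let $U_e$ be the union of the cells of $\mathcal S$ on which $f_e$ has positive integral. Summing (6) over $u=1_A$, $A\in\mathcal S$, gives $\int P(U_e)\,\sigma(de)\le k\tau^{d/2}$. Choose $e$ with $P(U_e)\le k\tau^{d/2}$. Cells outside $U_e$ contribute nonpositively to $E\{\hat zf_e\}$, and $f_e\le\tau$. Hence $E\{\hat zf_e\}\le\tau E\{\hat z1_{U_e}\}$, and Hölder's inequality gives (7). □

**Theorem 6.3.** *Let $d\ge3$, $R\ge2$ and $1<p\le\infty$, with conjugate exponent $q$. Let $\mathcal S$ have $k$ cells. Suppose that for every $z$ with $1\le z\le R$ there is an $\mathcal S$-measurable $\hat z\ge0$ with the same action on $Q_d$ and with $\|\hat z\|_p\le M$. Then*

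$$
k\,(30M)^q\ge R^{d/6}.
$$

**Proof.** Take $\tau=R^{-1/3}$ and choose $e$ as in Lemma 6.2. Let $z=R$ on $\{f_e>0\}$ and $z=1$ elsewhere. We have $(R-1)/\sqrt R\ge\log R$ and $1-\tau\le\frac13\log R$. By Lemma 6.1,

$$
E\{zf_e\}=(R-1)E\{f_e^+\}-(1-\tau)\ge\big(\kappa-\tfrac13\big)\log R\ge\tfrac1{30}.
$$

Since $E\{\hat zf_e\}=E\{zf_e\}$, inequality (7) gives $1/30\le M(kR^{-d/6})^{1/q}$. □

**Proof of Theorem 1.1(b).** If $V$ contains the constants, the choice $z=R$ forces $M\ge R$. For $N\le5$ it therefore suffices to let $V$ consist of the constants.

For $N\ge6$, take $V=Q_d$ with $d$ the largest integer such that $d(d+1)/2\le N$. Then $d\ge3$ and $N\le(d^2+3d)/2\le d^2$. Since $M\ge2$, Theorem 6.3 with $p=\infty$ gives

$$
\max(k,M)^7\ge30kM\ge R^{\sqrt N/6}.\qquad\square
$$

**Remark.** Inequality (6) is not restricted to indicators. The same proof gives $30kM\ge R^{d/6}$ for multipliers $\sum_{j\le k}a_ju_j$ with coefficients $a_j\in[0,M]$, for any fixed functions $u_j:\Xi\to[0,1]$. Overlapping cells and nonnegative splines therefore meet the same obstruction.

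**Proof of Theorem 1.2(b).** Now let $\xi$ be standard Gaussian in $\mathbb R^d$, $d=N-1$, and keep the notation $\sigma$ for the uniform law on the unit sphere. Put $t=\frac14\sqrt{\log R}$ and $h_e=e\cdot\xi-t$ for unit vectors $e$. Jensen's inequality for the probability density $se^{-s^2/2}$ on $[0,\infty)$ gives

$$
E\{h_e^+\}=\frac{e^{-t^2/2}}{\sqrt{2\pi}}\int_0^\infty se^{-s^2/2}e^{-st}ds
\ge\frac{\exp(-t^2/2-t\sqrt{\pi/2})}{\sqrt{2\pi}}\ge\frac1{\sqrt{2\pi R}},
$$

where we used $t\le0.301\log R$ for $R\ge2$. Hence

$$
R\,E\{h_e^+\}-E\{h_e^-\}=(R-1)E\{h_e^+\}-t\ge(0.398-0.301)\log R\ge\tfrac1{16}.
$$

Let $\mathcal S$ be $(R,M)$-universal with $k$ cells. Put $b_A=E\{\xi\mid A\}$, and let $U_e$ be the union of the cells with $e\cdot b_A>t$. By (2) and Cauchy–Schwarz,

$$
\frac1{16M}\le H_{\mathcal S}(h_e)\le E\{(e\cdot\xi)1_{U_e}\}\le P(U_e)^{1/2}.
$$

Thus $P(U_e)\ge2\rho$, where $\rho=1/(512M^2)$. Call a cell *large* if its probability is at least $\rho/k$. For every $e$, the large cells in $U_e$ have total probability at least $\rho$.

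For any cell, Jensen's inequality gives

$$
\exp(|b_A|^2/2)=E\{\exp(b_A\cdot\xi)\}\ge P(A)\exp(|b_A|^2).
$$

A large cell therefore has $|b_A|^2\le2\log(k/\rho)$. By the standard cap estimate $\sigma\{e\mid e\cdot b>t\}\le\exp(-dt^2/(2|b|^2))$, it lies in $U_e$ for a set of $e$ of measure at most

$$
\beta=\exp\Big(-\frac{dt^2}{4\log(k/\rho)}\Big).
$$

Averaging over $e$ the number of large cells in $U_e$ gives $1\le k\beta$. Averaging their total probability gives $\rho\le\beta$. Consequently,

$$
\frac{dt^2}4\le\log(k/\rho)\,\min\{\log k,\log(1/\rho)\}\le2\log k\,\log(1/\rho).
$$

Since $M\ge R\ge2$, we have $\log(1/\rho)\le11\log M$. It follows that $\log k\cdot\log M\ge(N-1)\log R/1408$. □

## 7. Stochastic programming duality on a fixed partition

We return to $\mathcal P$, with $V$ the span of its random constraint functions and $\dim V\le N$. Write $\|z\|_\infty=\max_i\|z_i\|_\infty$. Let $\mathcal D(R)$ denote $\mathcal D$ restricted to those $z$ for which some $r>0$ satisfies $r\le z_i\le Rr$ for all $i$. From here on, $c$ denotes an absolute constant.

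**Theorem 7.1.** *For $R\ge2$ there is a partition $\mathcal S$, depending only on $V$ and $R$ and having at most $R^{c\sqrt N}$ cells, with the following property. For every $z$ allowed in $\mathcal D(R)$, some $\mathcal S$-measurable $\hat z\ge0$ satisfies*

$$
L(\cdot,\cdot,\hat z)=L(\cdot,\cdot,z),\qquad\|\hat z\|_\infty\le R^{c\sqrt N}\|z\|_\infty .
$$

*If $\mathcal P$ has direction-free feasibility, then $\sup\mathcal D(R)$ increases to $\inf\mathcal P$ as $R\to\infty$.*

**Proof.** For the first claim, apply Theorem 1.1(a) to each $z_i/r$.

Under direction-free feasibility, the feasible set is the sum of a compact set and a subspace. The finite convex function $h(x)=\sum_{i\ge1}E\{f_{2i}(\xi,x)\}$ is nonpositive on this set, and hence constant along each line in it. So $h$ is bounded below there. Theorem 1.3, applied with objective $h$, provides $y'\ge0$, $z'\in\mathcal L^\infty_+$ and $\beta\in\mathbb R$ such that

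$$
\sum_iy_i'f_{1i}(x)+\sum_iE\{(1+z_i')f_{2i}(\xi,x)\}\ge-\beta\quad\text{for all }x\in C.
$$

For any $y\ge0$, $z\in\mathcal L^\infty_+$ and $\varepsilon>0$, it follows that

$$
g\big(y+\varepsilon y',\,z+\varepsilon(1+z')\big)\ge g(y,z)-\varepsilon\beta .
$$

The multiplier on the left is allowed in $\mathcal D(R)$ for large $R$. Hence $\lim_R\sup\mathcal D(R)=\sup\mathcal D$, which equals $\inf\mathcal P$ by Theorem 1.3. □

Multipliers that are not bounded away from zero can be treated with an explicit error. Put

$$
\Gamma=\sup_{x\in C}\sum_{i=1}^{m_2}E\{|f_{2i}(\xi,x)|\},
$$

which is finite when $C$ is bounded.

**Theorem 7.2.** *Suppose $\Gamma<\infty$, and let $0<\varepsilon\le1/2$. There is a partition $\mathcal S$, depending only on $V$ and $\varepsilon$ and having at most $\varepsilon^{-c\sqrt N}$ cells, with the following property. For every $z\in\mathcal L^\infty_+$, some $\mathcal S$-measurable $\hat z\ge0$ satisfies*

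$$
\|\hat z\|_\infty\le\varepsilon^{-c\sqrt N}\|z\|_\infty,\qquad g(y,\hat z)\ge g(y,z)-\varepsilon\Gamma\|z\|_\infty
$$

*for all $y\ge0$ and all objectives.*

**Proof.** Take $R=1+1/\varepsilon\le\varepsilon^{-2}$ in Theorem 7.1. For $z\ne0$, replace each $z_i$ by $z_i+\varepsilon\|z\|_\infty$. The new multiplier is allowed in $\mathcal D(R)$, and the Lagrangian changes on $C$ by at most $\varepsilon\Gamma\|z\|_\infty$. □

The order of the exponent cannot be improved, even when all the hypotheses of Theorem 1.3 hold. Identify $\mathbb R^n$ with $Q_d$, where $n=N=d(d+1)/2$. For a measurable $z:\Xi\to[0,1]$, consider

$$
\text{minimize }-E\{z(\xi)x(\xi)\}\ \text{ so that }\ x\in C,\quad x(\xi)\le0\ \ P\text{-a.s.},\tag{$\mathcal P_z$}
$$

where $C=\{x\in Q_d\mid\|x\|_1\le1\}$.

The objective and the single random constraint are linear, and only the objective depends on $z$. The feasible set is nonempty and compact, and $\Gamma=1$. The optimal value is $0$, and $z$ is an optimal multiplier. Calmness from below holds because $-E\{zx\}\ge-E\{x^+\}$.

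**Theorem 7.3.** *Let $d\ge3$ and $0<\varepsilon\le1/256$. For every partition $\mathcal S$ with $k$ cells there is a measurable $z:\Xi\to[0,1]$ such that every $\mathcal S$-measurable multiplier $\hat z\ge0$ which is $\varepsilon$-optimal for the dual of $\mathcal P_z$ satisfies*

$$
k\,\|\hat z\|_\infty\ge\tfrac14\,\varepsilon^{-(d-1)/6}.
$$

**Proof.** Take $\tau=\varepsilon^{1/3}$, choose $e$ as in Lemma 6.2, and let $z=1_{\{f_e>0\}}$. Since $\|f_e\|_1\le2$, we have $f_e/2\in C$. Thus

$$
-\varepsilon\le g(\hat z)\le\tfrac12E\{(\hat z-z)f_e\}.
$$

By (7) and Lemma 6.1,

$$
k\,\|\hat z\|_\infty\,\tau^{1+d/2}\ge\kappa\sqrt\varepsilon-2\varepsilon\ge\tfrac14\sqrt\varepsilon .
$$

This is the stated inequality. □

## 8. The fundamental theorem of asset pricing

Consider a one-period market with payoffs $Z_T\in\mathcal L^1_+(\Xi,\mathcal F,P;\mathbb R^{J+1})$, $J\ge1$. Asset $0$ has price and payoff equal to one. A *martingale density* for a price vector $Z_0$ is a function $\zeta>0$ with $E\{\zeta Z_T\}=Z_0$.

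Let $\Pi_R$ be the set of price vectors having a martingale density with $\operatorname{ess\,sup}\zeta\le R\operatorname{ess\,inf}\zeta$. This is the dual form of the gain–loss restriction of Bernardo and Ledoit [1]. The density constructed in the proof of [6, Theorem 7.2] is bounded above and away from zero, so every arbitrage-free price vector belongs to some $\Pi_R$.

An $\mathcal S$-measurable martingale density shows that the finite market with payoffs $E\{Z_T\mid A\}$, $A\in\mathcal S$, is still free of arbitrage. The last theorem determines what is needed for this to hold throughout $\Pi_R$ with controlled densities.

**Theorem 8.1.** *Let $R\ge2$.*

(a) *Every such market has a partition $\mathcal S$ with at most $R^{c\sqrt J}$ cells for which each $Z_0\in\Pi_R$ has an $\mathcal S$-measurable martingale density with values in $[1/(2R),\,R^{c\sqrt J}]$. If the upper bound on the density is dropped, $(JR)^c$ cells suffice.*

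(b) *For each $J\ge5$ there is a market with bounded payoffs for which the following holds. Let $1<p\le\infty$, with conjugate exponent $q$. If $\mathcal S$ has $k$ cells and each $Z_0\in\Pi_R$ has an $\mathcal S$-measurable martingale density of $\mathcal L^p$ norm at most $M$, then*

$$
k\,(30RM)^q\ge R^{\sqrt J/6}.
$$

**Proof.** (a) Let $V$ be the span of the payoffs, so that $\dim V\le2J$. Take an $(R^2,M)$-universal partition from Theorem 1.1(a).

Let $\zeta$ be a density witnessing $Z_0\in\Pi_R$, and put $r=\operatorname{ess\,inf}\zeta$. Since $E\{\zeta\}=1$, we have $1/R\le r\le1$. The function $z=2\zeta/r-1$ takes values in $[1,R^2]$. With $\hat z$ as in (1), the function

$$
\hat\zeta=r(1+\hat z)/2
$$

has the same action on $V$ as $\zeta$, and $1/(2R)\le\hat\zeta\le M$. For the second assertion, use Theorem 5.1(b) with $\lambda=2$ in place of Theorem 1.1(a).

(b) Choose $d$ as in the proof of Theorem 1.1(b), with $N=J+1$. Then $d\ge3$ and $d\ge\sqrt J$. Extend the constant $1$ to a basis of $Q_d$, and add constants to the other basis elements to make them nonnegative. Use these functions as payoffs, repeating one if necessary to obtain $J+1$ assets.

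If $1\le z\le R$, then $z/E\{z\}$ is a martingale density for some $Z_0\in\Pi_R$. Let $\hat\zeta$ be the $\mathcal S$-measurable density assumed to exist for this $Z_0$. Then $\hat z=E\{z\}\hat\zeta$ has the same action on $Q_d$ as $z$, and $\|\hat z\|_p\le RM$. Theorem 6.3 completes the proof. □

For a fixed gain–loss bound, then, polynomially many aggregated scenarios always preserve the absence of arbitrage. In the market of part (b), any such choice of scenarios leaves some price vector in $\Pi_R$ all of whose aggregated martingale densities have variance $\exp(\Omega(\sqrt J))$, although before aggregation it had a density bounded by $R$.

## References

[1] A.E. Bernardo and O. Ledoit. Gain, loss, and asset pricing. *Journal of Political Economy*, 108:144–172, 2000.

[2] J.R. Birge. Aggregation bounds in stochastic linear programming. *Mathematical Programming*, 31:25–41, 1985.

[3] J. Bourgain, J. Lindenstrauss and V. Milman. Approximation of zonoids by zonotopes. *Acta Mathematica*, 162:73–141, 1989.

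[4] T. Figiel, W.B. Johnson and G. Schechtman. Factorizations of natural embeddings of $\ell_p^n$ into $L_r$, I. *Studia Mathematica*, 89:79–103, 1988.

[5] Z. Hunter, A. Milojević, B. Sudakov and I. Tomon. Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv:2411.13510, 2024.

[6] L.A. Korf. Stochastic programming duality: $\mathcal L^\infty$ multipliers with an application to mathematical finance. Manuscript, April 26, 2001.

[7] D.R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63:207–212, 1978.

[8] J. Lindenstrauss. A short proof of Liapounoff's convexity theorem. *Journal of Mathematics and Mechanics*, 15:971–972, 1966.

[9] S. Lovett. Communication is bounded by root of rank. *Journal of the ACM*, 63, Article 1, 2016.

[10] C. Ramirez-Pico and E. Moreno. Generalized adaptive partition-based method for two-stage stochastic programs with fixed recourse. arXiv:2002.09743, 2020.

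[11] V. Reis and T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.

[12] R.T. Rockafellar and R.J-B Wets. Stochastic convex programming: relatively complete recourse and induced feasibility. *SIAM Journal on Control and Optimization*, 14:574–589, 1976.

[13] T. Rothvoss. A direct proof for Lovett's bound on the communication complexity of low rank matrices. arXiv:1409.6366, 2014.

[14] Y. Song and J. Luedtke. An adaptive partition-based approach for solving two-stage stochastic programs with fixed recourse. *SIAM Journal on Optimization*, 25:1344–1367, 2015.

[15] B. Sudakov and I. Tomon. Matrix discrepancy and the log-rank conjecture. arXiv:2311.18524, 2023.

[16] M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proceedings of the American Mathematical Society*, 108:363–369, 1990.

[17] S.E. Wright. Primal-dual aggregation and disaggregation for stochastic linear programs. *Mathematics of Operations Research*, 19:893–908, 1994.
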